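# Elementary posterior consistency for semiparametric discrete data regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts and rounded data can be modeled by transforming and rounding a latent regression. Kowal and Wu (2021) learn the transformation with the Bayesian bootstrap and show that its posterior is consistent. We give a short proof of this theorem that uses only the strong law of large numbers, Fubini's theorem, and the definition of a quantile. The proof yields almost sure consistency under an identification condition, which we show to be necessary. We also reprove their consistency theorem for the regression coefficients under misspecification, with a comparison of two volumes in place of general posterior concentration theory. Neither proof requires uniform convergence. Under second moment conditions, the two arguments combine to give joint consistency, including for unbounded responses.

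## 1 Introduction

Integer-valued responses often have marginal distributions that no standard parametric family describes well. One remedy is to keep a simple regression model on a latent continuous scale and let an unknown transformation absorb the marginal features. The main theoretical support for this strategy is the posterior consistency theorem of Kowal and Wu (2021), whose proof passes through several topologies on spaces of distribution functions. We show that it is enough to compare two sample averages.

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb Z$, $i\ge1$, be independent and identically distributed (iid) with an arbitrary law $P_0$. The working model is

$$
y_i=j\iff z_i\in[g(a_j),g(a_{j+1})),\qquad [z_i\mid\theta,x_i]\sim F_{Z\mid\theta,x_i},\tag{1}
$$

where the cutpoints $a_j$ are known, the transformation $g$ is increasing, and $g(\pm\infty)=\pm\infty$. We call the interval in (1) the *cell* of $j$. The leading special case is the linear model

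$$
z_i=x_i'\theta+\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}N(0,\sigma^2),\tag{2}
$$

with $\sigma$ fixed. The cutpoints encode the known support of the data.

**Example 1.** For responses on all of $\mathbb Z$, take $a_j=j$. The values of $g$ at the cutpoints then form its restriction to the integers.

**Example 2.** For responses in $\{0,\ldots,y_{max}\}$, take $a_0=-\infty$, $a_{y_{max}+1}=\infty$, and $a_j=j$ in between.

Inference proceeds in two stages: $g$ is drawn using Bayesian bootstrap (BB) models for the two margins, and then $\theta$ is drawn from its posterior given $g$. Our main contribution is a direct proof of consistency for the first stage, which is Theorem 2 of Kowal and Wu (2021). The key observation is that the event $\{g(a_{j+1})\le t\}$ is an inequality between two weighted averages, so quantile functions need not be studied as functions. We also (i) show that our hypothesis cannot be weakened, (ii) give a direct proof of their Theorem 6, which treats $\theta$ when $g$ is known, and (iii) establish joint consistency when the second stage uses the random output of the first.

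We discuss earlier proofs in Section 2, the transformation in Section 3, and the coefficients in Section 4, and we close in Section 5. Appendix A contains the proofs. The proof of the main result, Theorem 1, comes first and is independent of the others.

## 2 Related work

Kowal and Wu (2021) regard $g$ as the image of two cumulative distribution functions (CDFs) under a sequence of regularized maps, and they argue that these maps are continuous. Their proof draws on weak consistency of the BB and a result on products of posteriors (Ghosal and van der Vaart, 2017), a separate theorem for the latent CDF, convergence of quantile functions (van der Vaart, 1998, Lemma 21.2), Dini's second theorem, and Pólya's theorem. Their later theorem for continuous responses (Kowal and Wu, 2025) takes consistency of the marginal posteriors as a hypothesis. None of these results is used here.

The two devices that replace them are classical. Writing the BB weights of Rubin (1981) as normalized exponential variables is standard (e.g., Lo, 1987; Newton and Raftery, 1994). Turning an inequality for a quantile into an inequality for a CDF is the textbook route to consistency of sample quantiles (Serfling, 1980, Section 2.3), and it also underlies the lemma of van der Vaart cited above. Our point is that together they give the whole theorem.

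For the coefficients, Kowal and Wu (2021) check the hypotheses of a general concentration theorem for convex criteria (Miller, 2021, Theorem 3). The usual approach to such criteria first upgrades pointwise convergence to locally uniform convergence (Rockafellar, 1970, Theorem 10.8; Hjort and Pollard, 1993). Recent work on log-concave posteriors also relies on locally uniform convergence (Brunel, 2026). We replace that step by shrinking a convex set toward one of its points and comparing volumes. This device is familiar from cutting-plane methods (Nemirovski and Yudin, 1983), although we have not seen it used for posterior consistency. We retain the reduction to a sphere found in Hjort and Pollard (1993, Lemma 2), as well as the separate numerator and denominator bounds of Schwartz (1965). Concavity of the log-likelihood is due to Burridge (1981) and Pratt (1981), and we include its short proof.

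Finally, the two-stage posterior is an instance of a cut posterior. Pompe et al. (2021) and Frazier and Nott (2022) develop asymptotics for cut posteriors with parametric modules. Here the first stage may involve infinitely many cutpoints.

## 3 The Bayesian bootstrap posterior for the transformation

Let $\Pi$ be a fixed prior probability distribution for $\theta$, and let $F_{Z\mid x}(t)=\int F_{Z\mid\theta,x}(t)\,\Pi(d\theta)$. In this section we assume only that this CDF is continuous in $t$ and measurable in $x$. The latent model need not be linear or Gaussian. The population margins are

$$
F_{Z,0}(t)=\mathbb E_{P_0}F_{Z\mid x}(t),\qquad F_{Y,0}(j)=P_0(y\le j).
$$

Their BB counterparts are

$$
\tilde F_Z(t)=\sum_{i=1}^n\alpha_i^xF_{Z\mid x_i}(t),\qquad
\tilde F_Y(j)=\frac n{n+1}\sum_{i=1}^n\alpha_i^y\,\mathbb I\{y_i\le j\},
$$

where $\alpha^x$ and $\alpha^y$ are Dirichlet$(1,\ldots,1)$ vectors, independent of each other and of the data. At each finite cutpoint, the posterior draw and the true transformation are

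$$
\tilde g(a_{j+1})=\tilde F_Z^{-1}\{\tilde F_Y(j)\},\qquad g_0(a_{j+1})=F_{Z,0}^{-1}\{F_{Y,0}(j)\}.\tag{3}
$$

Here $F^{-1}(q)=\inf\{t:F(t)\ge q\}\in[-\infty,\infty]$, so for every CDF $F$, $q\in[0,1]$, and $t\in\mathbb R$,

$$
F^{-1}(q)\le t\iff q\le F(t).\tag{4}
$$

We write $\Pi_n$ for the law of the draw given the first $n$ observations. This is the surrogate-likelihood posterior analyzed by Kowal and Wu (2021), and $g_0$ is their target.

### 3.1 Consistency from two averages

Let $\mathcal T$ denote the topology of pointwise convergence at the cutpoints.

**Theorem 1.** *Suppose that the true transformation is identified, in the sense that*

$$
F_{Z,0}(t)=F_{Y,0}(j)\ \text{ has only one solution } t\ \text{ whenever }\ 0<F_{Y,0}(j)<1.\tag{I}
$$

*Then, almost surely $[P_0]$, $\Pi_n(\tilde g\in\mathcal V)\to1$ for every $\mathcal T$-open set $\mathcal V$ containing $g_0$.*

In the setting of Example 1, this is Theorem 2 of Kowal and Wu (2021), with almost sure convergence and with no continuity assumption in $x$. Their Theorem 1, the weak convergence of $\tilde F_Z$ to $F_{Z,0}$, follows from the first display of the proof.

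Condition (I) holds whenever each $F_{Z\mid x}$ is strictly increasing, and in particular under (2). The original statement leaves it implicit in the existence of a true transformation. The original proof uses it in the stronger form that $F_{Z,0}^{-1}$ is continuous. No proof can dispense with it:

**Proposition 1.** *If* (I) *fails, then $g_0$ has an open neighborhood $\mathcal V$ with $\limsup_n\mathbb E_{P_0}\Pi_n(\tilde g\in\mathcal V)\le1/2$.*

### 3.2 Boundary corrections and interpolation

Two variants of (3) appear in Kowal and Wu (2021), and both are covered.

First, their proof adds $1/(2n+1)$ to $\tilde F_Y$. This shift tends to zero and keeps $\tilde F_Y\le1$. Our proof therefore applies unchanged at each $j$ with $F_{Y,0}(j)>0$. When $g_0$ is real-valued, as they assume, this includes every finite cutpoint.

Second, their sampler smooths $\tilde g$ by a monotone interpolation, which leaves $\tilde g(a_j)$ unchanged once $j-1$ and $j$ have both been observed. Suppose each value in the support has positive probability. In Example 1, this follows from strict monotonicity of $g_0$. Then, almost surely, any finite set of coordinates is eventually unaffected by the interpolation. Basic neighborhoods in $\mathcal T$ involve finitely many coordinates, so Theorem 1 also holds for the smoothed draw.

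## 4 Posterior consistency for the linear coefficients

Now take the linear model (2) with $\theta\in\Theta\subseteq\mathbb R^p$. Write $p_{\theta,g}(y\mid x)$ for the $N(x'\theta,\sigma^2)$ probability of the cell of $y$. The conditional posterior is

$$
\Pi_n(d\theta\mid g)\propto\prod_{i=1}^np_{\theta,g}(y_i\mid x_i)\,\Pi(d\theta).
$$

### 4.1 Known transformation under misspecification

The function $L(\theta)=-\mathbb E_{P_0}\log p_{\theta,g}(y\mid x)$, when finite, differs by a constant from the Kullback–Leibler divergence between $P_0$ and the model. The next result is thus Theorem 6 of Kowal and Wu (2021), under the same hypotheses.

**Theorem 2.** *Fix $g$. Suppose that $L$ is finite on $\Theta$ and has a unique minimizer $\theta_0$, that $\theta_0\in\operatorname{int}(\Theta)$, and that $\Pi$ gives positive mass to every ball centered at $\theta_0$. Then for every $\epsilon>0$, almost surely $[P_0]$,*

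$$
\Pi_n(\|\theta-\theta_0\|\ge\epsilon\mid g)\to0,
$$

*and the convergence is exponentially fast.*

The strong law controls the likelihood at almost every $\theta$, whereas the proof needs a bound at all distant $\theta$ simultaneously. The following fact bridges the two. Let $|\cdot|$ denote Lebesgue measure when applied to sets, and define a ball and a shell by

$$
B=\{\theta:\|\theta-\theta_0\|\le\epsilon/2\},\qquad A=\{\theta:\epsilon/4\le\|\theta-\theta_0\|\le\epsilon\}.
$$

**Lemma 1.** *If a convex set $C\subseteq\mathbb R^p$ contains a point at distance at least $\epsilon$ from $\theta_0$, then $|C\cap A|\ge2^{-p}|C\cap B|$.*

Thus a single distant point of high likelihood would force a substantial volume of such points into the shell, which the strong law rules out.

### 4.2 Joint consistency with an unknown transformation

Extend $\Pi_n$ to the two-stage draw $(\tilde g,\theta)$, and let $\mathbb E^*$ denote expectation over the BB weights given the data. A union bound gives

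$$
\Pi_n(\tilde g\notin\mathcal V\ \text{ or }\ \|\theta-\theta_0\|\ge\epsilon)\le\Pi_n(\tilde g\notin\mathcal V)+\mathbb E^*\,\Pi_n(\|\theta-\theta_0\|\ge\epsilon\mid\tilde g).\tag{5}
$$

By Theorem 1, the joint posterior is consistent whenever the last term vanishes. This is Corollary 1 of Kowal and Wu (2021), with its hypothesis understood along the draws $\tilde g$. Theorem 2 alone does not verify that hypothesis, because $\tilde g$ is random and changes with $n$. The following supplement does.

**Theorem 3.** *Under (2), suppose that the hypotheses of Theorem 2 hold with $g=g_0$, that $\mathbb E_{P_0}\|x\|^2<\infty$, and that $\int\|\theta\|^2\,\Pi(d\theta)<\infty$. Then, almost surely $[P_0]$, the left side of (5) tends to zero for every open $\mathcal V\ni g_0$ and every $\epsilon>0$.*

The model may be misspecified, and the responses may be unbounded.

## 5 Conclusion

Posterior consistency in this model follows from pointwise laws of large numbers. For the transformation, (4) reduces each coordinate to a comparison of two averages, and identification is exactly the condition needed. For the coefficients, Lemma 1 turns convergence almost everywhere into a bound outside a ball. That lemma uses only convexity, so the proof of Theorem 2 also applies to other positive log-concave likelihoods. As in the original theorems, the prior is held fixed as $n$ grows.

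## A Proofs and technical details

**Proof (Theorem 1).** Let $u_i,v_i$, $i\ge1$, be iid standard exponential variables, independent of the data. For each $n$, we may take $\alpha_i^x=u_i/\sum_{k\le n}u_k$ and $\alpha_i^y=v_i/\sum_{k\le n}v_k$. By the strong law, with probability one,

$$
\tilde F_Z(t)=\frac{\sum_{i\le n}u_iF_{Z\mid x_i}(t)}{\sum_{i\le n}u_i}\to F_{Z,0}(t),\qquad
\tilde F_Y(j)=\frac n{n+1}\,\frac{\sum_{i\le n}v_i\,\mathbb I\{y_i\le j\}}{\sum_{i\le n}v_i}\to F_{Y,0}(j)
$$

for all rational $t$ and all integers $j$. Fix a finite cutpoint $a_{j+1}$ and a rational $t$, and apply (4).

- If $t<g_0(a_{j+1})$, then $F_{Z,0}(t)<F_{Y,0}(j)$. So eventually $\tilde F_Z(t)<\tilde F_Y(j)$, that is, $\tilde g(a_{j+1})>t$.
- If $t>g_0(a_{j+1})$ and $0<F_{Y,0}(j)<1$, then $F_{Z,0}(t)>F_{Y,0}(j)$ by (I). So eventually $\tilde F_Z(t)\ge\tilde F_Y(j)$, that is, $\tilde g(a_{j+1})\le t$. The same conclusion holds when $F_{Y,0}(j)$ is $0$ or $1$, since then almost surely $\tilde F_Y(j)=0$ or $\tilde F_Z(t)=1$, respectively.

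Hence $\tilde g\to g_0$ in $\mathcal T$ with probability one. By Fubini's theorem, for almost every data sequence this convergence holds for almost every sequence $(u_i,v_i)$. For such data, bounded convergence gives $\Pi_n(\tilde g\in\mathcal V)\to1$ for every open $\mathcal V\ni g_0$. ∎

**Proof (Proposition 1).** If (I) fails, there are $j$ and $t>g_0(a_{j+1})$ with $F_{Z,0}(t)=F_{Y,0}(j)=q\in(0,1)$. With the weights above,

$$
\sqrt n\,\{\tilde F_Z(t)-\tilde F_Y(j)\}=\frac1{\sqrt n}\sum_{i=1}^n\Big[u_i\{F_{Z\mid x_i}(t)-q\}-v_i(\mathbb I\{y_i\le j\}-q)\Big]+o_P(1).
$$

The summands are iid with mean zero and finite variance. Conditioning on $(x_i,y_i)$ shows that the variance is at least $q(1-q)>0$. By (4) and the central limit theorem, $\mathbb E_{P_0}\Pi_n\{\tilde g(a_{j+1})\le t\}\to1/2$. Take $\mathcal V=\{g:g(a_{j+1})<t\}$. ∎

**Proof (Lemma 1).** We may assume that $C\cap B$ is nonempty. By convexity, $C$ then contains a point $\vartheta$ with $\|\vartheta-\theta_0\|=\epsilon$. The map $\theta\mapsto(\theta+\vartheta)/2$ sends $C\cap B$ to points of $C$ whose distance from $\theta_0$ lies in $[\epsilon/4,3\epsilon/4]$, and it multiplies volumes by $2^{-p}$. ∎

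**Proof (Theorem 2).** Dividing $x$ and $g$ by $\sigma$, we may take $\sigma=1$. Since $L$ is finite, the observed cells have positive length almost surely. The posterior is proportional to $e^{-nf_n(\theta)}\Pi(d\theta)$, where

$$
f_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{p_{\theta_0,g}(y_i\mid x_i)}{p_{\theta,g}(y_i\mid x_i)},\qquad\theta\in\mathbb R^p.
$$

*Convexity.* For standard normal $Z$ with density $\phi$, let $m(a,b)=\mathbb E(Z\mid a<Z<b)$. This mean is nondecreasing in each endpoint, because raising $a$ removes the smallest values and raising $b$ adds larger ones. Therefore

$$
\frac d{d\mu}\log\int_a^b\phi(z-\mu)\,dz=m(a-\mu,b-\mu)\tag{6}
$$

is nonincreasing in $\mu$. It follows that $f_n$ and $f=L-L(\theta_0)$ are convex. In particular, $f$ is continuous on $\operatorname{int}(\Theta)$.

*Pointwise convergence.* It suffices to treat $\epsilon$ so small that $A\cup B\subset\operatorname{int}(\Theta)$. Choose $\delta>0$ with $f>2\delta$ on the compact set $A$. Then choose a ball $U\subseteq B$, centered at $\theta_0$, on which $f<\delta$. Put

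$$
G_n=\{\theta\in U:f_n(\theta)\le\delta\},\qquad C_n=\{\theta\in\mathbb R^p:f_n(\theta)\le2\delta\}.
$$

For each $\theta\in\Theta$, the strong law gives $f_n(\theta)\to f(\theta)$ almost surely. By Fubini's theorem and bounded convergence, almost surely

$$
R_n:=\Pi(U\setminus G_n)+|U\setminus G_n|+|C_n\cap A|\to0.
$$

*Volume comparison.* Once $R_n$ is below a constant depending only on $U$ and $\Pi$, we have

$$
\Pi(G_n)\ge\Pi(U)/2\qquad\text{and}\qquad|C_n\cap A|<2^{-p}|G_n|\le2^{-p}|C_n\cap B|.
$$

The set $C_n$ is convex, so Lemma 1 shows that $f_n(\theta)>2\delta$ whenever $\|\theta-\theta_0\|\ge\epsilon$. Consequently,

$$
\Pi_n(\|\theta-\theta_0\|\ge\epsilon\mid g)\le\frac{e^{-2n\delta}}{e^{-n\delta}\,\Pi(G_n)}\le\frac{2e^{-n\delta}}{\Pi(U)},\tag{7}
$$

which proves the theorem. ∎

Theorem 3 requires one further estimate, which controls the cells of extreme responses. We continue to take $\sigma=1$ and to use the exponential weights.

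**Lemma 2.** *Let $d_i$ be the distance from $0$ to the cell of $y_i$ under $\tilde g$. Under (2), for $n\ge2$,*

$$
\mathbb E^*\sum_{i=1}^nd_i^2\le2\sum_{i=1}^n\Big\{1+\|x_i\|^2\int\|\theta\|^2\,\Pi(d\theta)\Big\}.
$$

**Proof.** Given the data, relabel so that $y_1\le\cdots\le y_n$, and let $W_r=\alpha_1^y+\cdots+\alpha_r^y$. Then $W_1,\ldots,W_{n-1}$ are distributed as the order statistics of $n-1$ iid uniform variables on $(0,1)$, and they are independent of $\tilde F_Z$. Put $c_n=n/(n+1)$.

For $i\in\{r,r+1\}$ we have $\tilde F_Y(y_i-1)\le c_nW_r\le\tilde F_Y(y_i)$. Hence $\zeta_r=\tilde F_Z^{-1}(c_nW_r)$ lies in the closure of the cell of $y_i$, and so $\sum_id_i^2\le2\sum_{r<n}\zeta_r^2$. Moreover,

$$
\mathbb E^*\Big(\sum_{r<n}\zeta_r^2\,\Big|\,\tilde F_Z\Big)=(n-1)\int_0^1\{\tilde F_Z^{-1}(c_nw)\}^2\,dw\le\frac{n-1}{c_n}\int z^2\,d\tilde F_Z(z).
$$

To finish, use $(n-1)/c_n\le n$, $\mathbb E^*\alpha_i^x=1/n$, and $\int z^2\,dF_{Z\mid x}(z)=1+\int(x'\theta)^2\,\Pi(d\theta)$. ∎

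**Proof (Theorem 3).** Condition (I) holds under (2), so Theorem 1 handles the first term on the right of (5). For the second, take $\epsilon$ small and rational, and choose $f$, $\delta$, and $U$ as in the proof of Theorem 2 with $g=g_0$. Define $f_n$, $G_n$, $C_n$, and $R_n$ as there, but with $g=\tilde g$. The observed cells have positive length because $\tilde F_Z$ is continuous, so $f_n$ is finite and convex.

We claim that for each $\theta\in\Theta$, almost surely, $f_n(\theta)\to f(\theta)$ in probability over the weights. Given the claim, Fubini's theorem and bounded convergence yield $\mathbb E^*R_n\to0$ almost surely. Then (7) holds for $\tilde g$ with conditional probability tending to one, and the second term in (5) vanishes.

To prove the claim, fix $\theta$ and write $f_n(\theta)=n^{-1}\sum_i\lambda_i(\tilde g)$, where $\lambda_i(g)$ is the $i$th log-likelihood ratio. Let $T_{ik}=\mathbb I\{\|x_i\|\le k,\ |y_i|\le k\}$.

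By the proof of Theorem 1, $\tilde g\to g_0$ pointwise with probability one. For each of the finitely many $y$ with $|y|\le k$ and positive probability, it follows that $p_{\theta,\tilde g}(y\mid x)\to p_{\theta,g_0}(y\mid x)$ uniformly on $\|x\|\le k$. The limit is bounded away from zero there, and the same statements hold at $\theta_0$. Together with the strong law, this gives

$$
\frac1n\sum_{i=1}^n\lambda_i(\tilde g)\,T_{ik}\to\mathbb E_{P_0}\{\lambda_1(g_0)\,T_{1k}\}\tag{8}
$$

with probability one. As $k\to\infty$, the right side tends to $f(\theta)$, since $\lambda_1(g_0)$ is integrable.

For the remaining terms, let $d$ be the distance from $0$ to an interval $(a,b)$, and put $M=m(d,\infty)$. Jensen's inequality and integration by parts give $M^2\le\mathbb E(Z^2\mid Z>d)=1+dM$, so $M\le1+d$. By monotonicity and symmetry, $|m(a,b)|\le1+d$. Equation (6) and the mean value theorem now give

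$$
|\lambda_i(\tilde g)|\le c\,\|x_i\|\,(1+\|x_i\|+d_i),
$$

where $c$ depends only on $\theta$ and $\theta_0$. By the Cauchy–Schwarz inequality, Lemma 2, and the strong law, almost surely

$$
\limsup_{n\to\infty}\ \mathbb E^*\,\frac1n\sum_{i=1}^n|\lambda_i(\tilde g)|\,(1-T_{ik})\le c'\big[\mathbb E_{P_0}\{\|x_1\|^2(1-T_{1k})\}\big]^{1/2},
$$

with $c'$ independent of $k$. The right side tends to zero as $k\to\infty$. Markov's inequality and (8) prove the claim. ∎
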